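# Counting the Features Selected by Maximizing Local $t$-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schafer and Doksum (2006) reduce a multiple regression to a list of *features*: the boxes that have the largest absolute local $t$-statistic among all boxes containing some point. This paper determines the length of that list. Suppose there are $n$ observations, $d$ uniform covariates, a lower bound on the size of the boxes, and no effect of the covariate of interest. Then the number of features divided by $n^{d/2}$ converges in law to a positive, finite random variable. In particular, features outnumber observations when $d\ge3$. Most features govern a minute region, however. For $v=n^{-q}$ with $0<q<1$, the number whose region has volume at least $v$ is asymptotic to a random multiple of $v^{-1/2}\log^{d-1}(1/v)$. Both limits are explicit integrals against one random measure, a $d$-parameter local time of the upper envelope of a Gaussian field, which we construct. The results persist under Pitman alternatives.

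## 1 Introduction

Schafer and Doksum (2006) study how a response $Y$ depends on a covariate $X_1$ by fitting a linear model in $X_1,\dots,X_d$ over every box in a large family and recording the $t$-statistic for $X_1$. They then thin out the family. A box is kept, and called a feature, if it is the best box for at least one of its points. The features $\mathcal S_1,\dots,\mathcal S_r$ split the covariate space into regions $\mathcal S_1',\dots,\mathcal S_r'$, and the later steps of the analysis work region by region. In their main example 70,125 boxes are reduced to 18 features.

The usefulness of the reduction depends on how large $r$ is and on how the space is shared among the regions. Neither question seems to have been studied. The theory of scan statistics describes the largest statistic, that is, the first feature. The number $r$ depends on the fine structure of the whole pointwise maximum.

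We answer both questions in every fixed dimension, with the boxes unrestricted by any grid. The boxes cut out of order $n^{2d}$ different subsets of the data, and the number of features has the order of the fourth root of this, $n^{d/2}$. So the length of the list suffers from the curse of dimensionality. The partition largely escapes it: for $a<1/2$, about $n^a$ regions cover all but about $n^{-a}$ of the volume, whatever $d$ is.

The exponent can be guessed as follows. A typical feature is best only near one of its corners. Each of its $2d$ faces can move in two directions, and $3d$ of these $4d$ moves keep the corner inside the box. Along each such move the $t$-statistic resembles a random walk, which stays below its starting value with probability of order $n^{-1/2}$. This suggests $n^{2d}n^{-3d/2}$ features. The proof has to deal with interaction between the faces, competition from distant boxes, and the randomness of the limit.

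Section 2 gives the model and introduces the local time. Section 3 counts the features, and Section 4 describes the volumes of their regions. Section 5 treats Pitman alternatives and critical values. Proofs are in the Appendix.

## 2 Features and Their Limit Field

### 2.1 The Features

Fix $d\ge1$. We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $[0,1]^d$ and
$$Y=\beta_0+\sum_{j=2}^d\beta_jX_j+\sigma\epsilon,\qquad \sigma>0. \tag{1}$$
The error $\epsilon$ is independent of $\mathbf X$. It has variance one, a bounded symmetric density, and $Ee^{c|\epsilon|}<\infty$ for some $c>0$.

To impose a minimum size, fix a finite nonempty family of closed boxes of positive volume inside $(0,1)^d$, called *cores*. A *window* is a box $B=\prod_j[a_j,b_j]\subset[0,1]^d$ that contains a core, and $\Theta$ is the compact set of windows. For example, the cores may be the interior cells of a fine grid of mesh $h$. Then every box with sides at least $3h$ is a window, and no box with a side below $h$ is.

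Let $t_n(B)$ be the usual least squares $t$-statistic for $X_1$ in the regression of $Y$ on $1,X_1,\dots,X_d$ over the observations in $B$. Set it to zero if it is undefined. It does not depend on the $\beta_j$ or on $\sigma$. Put
$$M_n(x)=\max_{B\in\Theta,\ B\ni x}|t_n(B)|.$$

Windows containing the same observations are counted as one. Almost surely, other windows give different values of $|t_n|$ where it is defined, because $t_n(B)^2$ is a nonconstant rational function of each error in $B$. The features therefore correspond to the distinct values of $M_n$, and their *regions* $\mathcal S_k'$ are the level sets of $M_n$. We write $r_n$ for the number of features and $B_k$ for any window of the $k$th.

### 2.2 The Limit Field

Let $W$ be Gaussian white noise on $[0,1]^d$, and let $|B|$ denote volume. Define
$$\psi_B(x)=\sqrt{\frac3{|B|}}\;\frac{2x_1-a_1-b_1}{b_1-a_1},\qquad Z(B)=\int_B\psi_B\,dW,\qquad M(x)=\max_{B\in\Theta,\ B\ni x}|Z(B)|.$$
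The field $Z$ has unit variance and a continuous version. Let $B(x)$ be a window attaining $M(x)$. Lemma 2 places the samples and $W$ on one probability space so that $\sup_\Theta|t_n-Z|\to0$ in probability. Convergence in probability below refers to this coupling.

### 2.3 The Local Time

Let $e_1,\dots,e_d$ be the unit vectors and let $\delta$ be a negative power of two. For an *orientation* $s\in\{-1,1\}^d$, and $x\in\delta\mathbb Z^d$ with $x$ and $x+\delta s$ in $[0,1]^d$, put
$$\lambda_\delta^s(x)=\prod_{j=1}^d\big(M(x)-M(x+\delta s_je_j)\big)_+ .$$
Let $\Lambda_\delta$ be the measure on $\Theta$ obtained by placing mass $\lambda^s_\delta(x)$ at $B(x)$ for every such pair $(s,x)$.

**Theorem 1.** Almost surely, $\Lambda_\delta$ converges weakly as $\delta\to0$ to a finite measure $\Lambda$. The support of $\Lambda$ contains every maximizer of $|Z|$. In particular $0<\Lambda(\Theta)<\infty$.

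*Remark 1.* For $d=1$, $\Lambda(\Theta)$ is the total variation of $M$. We call $\Lambda$ a local time because of Lévy's identification of the Brownian running maximum with a local time. The proof compares consecutive dyadic sums, as in the sewing argument of Gubinelli (2004). It also uses the idea that a Brownian sheet is locally a sum of independent Brownian motions; see Kendall (1980), Dalang and Walsh (1993) and Dalang and Mountford (2017), who study level sets.

## 3 The Number of Features

**Theorem 2.** In model (1), for every continuous function $\phi$ on $\Theta$,
$$n^{-d/2}\sum_{k=1}^{r_n}\phi(B_k)\ \xrightarrow{P}\ \frac1{\sqrt3}\int\phi(B)\,(2|B|)^{d/2}\,\Lambda(dB).$$
In particular, $r_n/n^{d/2}$ converges in law to a positive, finite random variable whose law does not depend on the error distribution.

*Remark 2.* The closest earlier result is one-dimensional. A random walk with $n$ symmetric continuous steps has a number of records of order $\sqrt n$, with a law that does not depend on the step distribution (Feller, 1971, Chapter XII; Majumdar and Ziff, 2008). We use this fluctuation theory for each face of a window. The new work lies in showing that, locally, the features are almost exactly a Cartesian product of $d$ record sets, and that the local counts add up to $\Lambda$.

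*Remark 3.* Hall and Heckman (2000) use the maximum of standardized local slopes to test monotonicity. Kabluchko (2011) and Sharpnack and Arias-Castro (2016) find the limit law of the largest standardized sum over boxes. These results concern a single maximum. Cheng and Schwartzman (2017) count local maxima of smooth Gaussian fields by the Kac–Rice formula. That method does not apply here, since $Z$ is not differentiable and a feature need not be a local maximum.

## 4 The Volumes of the Regions

Let $r_n(v)$ be the number of features with $|\mathcal S'_k|\ge v$.

**Theorem 3.** In model (1), let $v=n^{-q}$ with $0<q<1$.

(a) We have
$$\frac{v^{1/2}\,r_n(v)}{\log^{d-1}(1/v)}\ \xrightarrow{P}\ \frac{2}{\sqrt3\,(2\pi)^{d/2}(d-1)!}\int|B|^{1/2}\,\Lambda(dB).$$

(b) For every $\zeta>0$, the regions of volume less than $v$ have total volume $O_P(v^{1/2}n^{\zeta})$.

Thus the volume of the region is an effective criterion for shortening the list. Apart from the constant, the dimension enters (a) only through the power of the logarithm.

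*Remark 4.* The factor $\log^{d-1}(1/v)/(d-1)!$ measures the possible shapes of a box of volume $v$. The same factor appears in the number of Pareto-optimal points of an i.i.d. sample (Barndorff-Nielsen and Sobel, 1966).

## 5 Pitman Alternatives and Critical Values

**Corollary 1.** Add $\sigma n^{-1/2}\mu(\mathbf X)$ to the right side of (1), with $\mu$ bounded and measurable. Suppose the error density is absolutely continuous with finite Fisher information. Then Theorems 1–3 hold with $dW$ replaced by $dW+\mu\,dx$, the limits in Theorems 2 and 3(a) being in law.

One might hope to shorten the list by keeping only significant features. This does not change its order unless it empties the list.

**Corollary 2.** Let $c_n$ be critical values, possibly depending on the data, that converge in probability to a constant $c>0$. Let $r_n^*$ be the number of features with $|t_n|>c_n$. In model (1), and in the model of Corollary 1,
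$$\lim_{\zeta\to0}\ \limsup_{n\to\infty}\ P\big(0<r_n^*\le\zeta n^{d/2}\big)=0.$$

*Remark 5.* The results do not cover dependent covariates, growing $d$, or fixed alternatives. The example with 18 features has a strong fixed signal and a coarse grid, so it is outside their scope.

## 6 Appendix

Throughout, $c$ and $C$ are positive constants, independent of $\delta$ and $n$, that may change between uses. We take $\delta$ small and $n$ large, and $\|\cdot\|$ is the maximum norm.

A window is identified with $\theta=(a,b)\in\mathbb R^{2d}$, whose coordinates $\theta_i$ locate its $2d$ faces. The windows containing a core $D$ form a product of intervals $\Theta_D$. By reflecting axes it suffices to treat the orientation $s=(1,\dots,1)$. We call $b$ the *corner* and write $\lambda_\delta$ for $\lambda_\delta^s$.

Moving one face in one direction within $\Theta_D$ traces a *ray*. The $d$ rays that decrease some $b_j$ are *free*. The other $3d$ rays keep the original corner in the window and are *bound*.

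### 6.1 Near Maximizers of the Limit Field

For fixed $0<\eta\le1/4$ put
$$L=\log(1/\delta),\qquad \tau=L\sqrt\delta,\qquad \rho=\delta^{1-\eta}.$$
Cut each side of $\Theta_D$ into intervals with lengths between $\delta/2$ and $\delta$. Their products are *tiles*, and the vertices of the tiles are *net points*. Each net point is attached to its core, and counts of net points run over all cores.

Fix a net point $\theta$. As $\theta_i$ moves by $z$, face $i$ sweeps a slab. Let $W_i(z)$ be the white noise integral over this slab of $\psi_\theta$, evaluated at the projection onto the face, with a minus sign for inward moves. At points nearer to the hyperplane of another face, use in place of $W$ an independent copy, one for each $i$.

The $W_i$ are then independent two-sided Brownian motions with variance rates in $[c,C]$. For a displacement $u$, the overlaps of the slabs, the missed corners and the replaced parts have volume $O(\|u\|^2)$. Also $\psi_\theta(x)$ is Lipschitz in $(\theta,x)$. Hence $Z(\theta+u)-Z(\theta)-\sum_iW_i(u_i)$ has standard deviation $O(\|u\|)$.

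Let $\Omega_\delta$ be the event that
$$|Z|\le L,\qquad |Z(\theta')-Z(\theta)|\le L(\delta\vee\|\theta'-\theta\|)^{1/2},\qquad \Big\|\int_R(1,x)\,dW\Big\|\le L(\delta\vee|R|)^{1/2} \tag{2}$$
for all windows $\theta,\theta'$ and all boxes $R$, and that
$$\Big|Z(\theta+u)-Z(\theta)-\sum_iW_i(u_i)\Big|\le L(\delta\vee\|u\|) \tag{3}$$
for all net points $\theta$ and all $\theta+u\in\Theta_D$. All these processes are Hölder-$\frac12$ in $L^2$. Apply Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007) on each dyadic scale. This gives $P(\Omega_\delta^c)\le e^{-cL^2}$, which is smaller than any power of $\delta$.

A window stays a window when enlarged. So on $\Omega_\delta$ the function $M$ has the same modulus of continuity as $Z$ in (2).

The *rivals* of a net point are the windows, with any core, that come within $5\delta$ of its corner. Let $f$ be a function on $\Theta$, let $A>0$ be a tolerance, and let $\gamma\in[0,1]^d$. For the pair $(f,A)$ we call a net point $\theta$

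- *$\gamma$-stable* if $|f|\le|f(\theta)|+A$ on the bound rays and, for each $j$, on the $j$th free ray up to length $\gamma_j$;
- *marked* if $|f|\le|f(\theta)|+A$ on all rivals;
- *bad* if it is marked and at least one of the following holds:
  1. $\theta$ is within $2\delta^{1/4}$ of the boundary of $\Theta_D$;
  2. $|f(\theta)|\le A\delta^{-3/8}$;
  3. some rival $\theta'$ with $\|\theta'-\theta\|>\rho$ has $|f(\theta')|\ge|f(\theta)|-A$.

Marked points are $0$-stable. If $\sup|f-f'|\le A'$, each of the three properties for $(f,A)$ implies the same property for $(f',A+2A')$.

**Lemma 1.** Take $f=Z$ and $A\ge\tau$.

(a) The expected number of $\gamma$-stable net points is at most $L^C(A/\tau)^{4d}\prod_j(\delta+\gamma_j)^{-1/2}$.

(b) If $A=O(\tau)$, the expected number of bad net points is at most $L^C\delta^{-d/2+\eta/2}$.

(c) If $A=O(\tau)$ and $\omega\ge\tau$, the further requirement $|Z(\theta)|\ge\max|Z|-\omega$ multiplies the bounds for marked points and for bad points by $\omega^d$.

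*Proof.* By symmetry assume $Z(\theta)\ge0$. By (3), on $\Omega_\delta$ the condition on a ray implies $W_i(z)\le2A+L|z|$ along it. The formula for Brownian motion crossing a line shows that this holds up to length $H\le1$ with probability at most
$$CLA\,(H+\delta)^{-1/2}. \tag{4}$$
For a free ray use $((H\wedge\gamma_j)+\delta)^{-1/2}\le C(H+\delta)^{-1/2}(\gamma_j+\delta)^{-1/2}$. The $4d$ rays carry independent Brownian motions, and their lengths $H$ satisfy
$$\sum_\theta\ \prod_{\text{rays}}(H+\delta)^{-1/2}\le C\delta^{-2d}. \tag{5}$$
This proves (a). For (c), apply (4) to the free rays with $\omega$ in place of $A$, here and in what follows.

For (b), net points in case 1 contribute at most $C\delta^{1/8-2d}$ to (5). It remains to treat cases 2 and 3.

Put $\Gamma(\theta')=EZ(\theta)Z(\theta')$. Then
$$c\|\theta'-\theta\|\le1-|\Gamma(\theta')|\le1-\Gamma(\theta')\le C\|\theta'-\theta\|.$$
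The first inequality holds because one of the two windows has a slab of width $c\|\theta'-\theta\|$, adjoining a face, that lies outside the other.

The field $Z^\perp=Z-\Gamma Z(\theta)$ is independent of $Z(\theta)$. On $\Omega_\delta$, being marked implies that $Z^\perp\le A+CL|z|$ along the bound rays. This event depends only on $Z^\perp$. It implies in turn, on $\Omega_\delta$, that $W_i(z)\le2A+CL|z|$ along those rays. So its probability obeys the bound already found.

Condition on $Z^\perp$. Case 2 has conditional probability $O(L\delta^{1/8})$. Next consider
$$Z(\theta)-\sup|\Gamma(\theta')Z(\theta)+Z^\perp(\theta')|,$$
where the supremum is over rivals with $\|\theta'-\theta\|>\delta^{1/4}$. This increases in $Z(\theta)$ with slope at least $c\delta^{1/4}$. If $\theta$ is marked and such a rival satisfies case 3, it lies in $[-A,A]$. That has conditional probability $O(L\delta^{1/4})$.

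Finally suppose cases 1 and 2 fail, and case 3 holds with $\theta'=\theta+u$ and $\rho<\|u\|\le\delta^{1/4}$. Then $Z(\theta')>0$ by (2), so $\sum_iW_i(u_i)\ge-A-L\|u\|$. Every term is at most $C(A+L\|u\|)$, because a rival moves at most $5\delta$ along a free ray. The largest coordinate of $u$ is on a bound ray, of length $H\ge2\delta^{1/4}$. On that ray $W_i$ stays below $2A+L|z|$, yet $W_i(z)\ge-C(A+L|z|)$ for some $|z|\in[\rho,\delta^{1/4}]$.

Suppose the first such $|z|$ is in $[y,2y]$. By (4) and the strong Markov property, this has probability at most
$$CLAy^{-1/2}\cdot CL(A+Ly)H^{-1/2}.$$
Summing over dyadic $y$ gives (4) multiplied by $L^C(\delta^{\eta/2}+\delta^{1/8})$. Since $\eta/2\le1/8$, (b) follows. ∎

From now on, "marked" and "bad" without qualification refer to $(Z,10\tau)$. A marked point $\theta$ that is not bad is *good*, and its *cube* is $U=\theta+[-\rho,\rho]^{2d}\subset\Theta_D$. On $\Omega_\delta$, two facts hold for any $f$ with $\sup|f-Z|\le\tau$.

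**(F1)** Suppose $\theta'$ maximizes $|f|$ among the windows containing $y$, and its corner is within $\delta$ of $y$. Then every net point $\theta$ within $\delta$ of $\theta'$ is marked.

Indeed, the rivals of $\theta$ come within $7\delta$ of $y$, so they have $|Z|\le M(y)+\sqrt7\,\tau\le|Z(\theta)|+6\tau$.

**(F2)** Suppose $\theta$ is good and $y$ is within $5\delta$ of its corner. Then every maximizer of $|f|$ among the windows containing $y$ lies in $U$, and $f$ has constant sign on $U$.

Indeed, such a maximizer is a rival with $|Z|\ge M(y)-2\tau\ge|Z(\theta)|-5\tau$, and case 3 fails. The sign is constant because case 2 fails.

For $x\in\delta\mathbb Z^d\cap[0,1)^d$, call the *cell* $x+(0,\delta]^d$ good if a good net point has its corner within $3\delta$ of $x$. We fix one such point, and its cube $U$, for each good cell. By Lemma 1(a), the expected number of good cells is at most $L^C\delta^{-d/2}$.

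### 6.2 Proof of Theorem 1

Take $\eta=1/4$ and work on $\Omega_\delta$. Consider a good cell and $y\in x+[0,2\delta]^d$. A window in $U$ contains $y$ exactly when $b\ge y$. So (F2) and (3) give
$$M(y)=\sum_{j=1}^dm_j(y_j)+O(L\delta^{3/4}), \tag{6}$$
with each $m_j$ nonincreasing.

For Lipschitz $\phi$ put
$$\mathrm{err}_\delta(x)=\Big|\lambda_\delta(x)\phi(B(x))-\sum_{y\in x+\{0,\delta/2\}^d}\lambda_{\delta/2}(y)\phi(B(y))\Big|.$$
The product of the increments of the $m_j$ is exactly additive when a cell is subdivided, and each increment is $O(\tau)$. All the windows $B(y)$ lie in $U$. Hence $\mathrm{err}_\delta(x)\le L^C\delta^{d/2+1/4}$ for a good cell.

For any cell, $\mathrm{err}_\delta(x)\le C\tau^d$. If one of the masses in $\mathrm{err}_\delta(x)$ is positive, the corresponding window has its corner in $x+[0,\delta)^d$. By (F1), a marked point then has its corner within $2\delta$ of $x$, and this point is bad if the cell is not good. Lemma 1 therefore gives
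$$E\Big[\sum_x\mathrm{err}_\delta(x);\ \Omega_\delta\Big]\le L^C\delta^{1/8}. \tag{7}$$
By Lemma 1(c), restricting the sum to $x$ with $M(x)\ge\max|Z|-\omega$, where $\omega\ge\tau$, multiplies this bound by $\omega^d$.

The bound (7) and $P(\Omega_\delta^c)$ are summable over dyadic $\delta$. So $\int\phi\,d\Lambda_\delta$ converges almost surely. Using $\phi=1$ and a countable dense set of Lipschitz functions gives weak convergence to a finite measure.

Let $\theta^*=(a^*,b^*)$ maximize $|Z|$. Net points within $\delta$ of $\theta^*$ are marked and have $|Z|\ge\max|Z|-\tau$. By Lemma 1(c) and the Borel–Cantelli lemma, they are good for all small $\delta$. This holds both for $\eta=1/4$ and for $\eta'=1/(20d)$. Let $x$ be the grid point with $b^*\in x+[0,\delta)^d$. Its cell is good.

Choose a dyadic $\delta'$ with $\delta/8<(\delta')^{1-\eta'}\le\delta/4$. The window $B(b^*+\delta e_j)$ lies in $U$, so it contains $b^*$. It is therefore a rival of a good $\delta'$-net point next to $\theta^*$, at distance more than $(\delta')^{1-\eta'}$ from that point. Since case 3 fails there,
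$$M(b^*)-M(b^*+\delta e_j)\ge10\sqrt{\delta'}\ge2\delta^{1/2+\eta'}.$$
By (6), $m_j(x_j)-m_j(x_j+2\delta)\ge\delta^{1/2+\eta'}$. The masses $\lambda_\delta$ of the $2^d$ cells in $x+[0,2\delta]^d$ thus add up to at least $\frac12\delta^{d/2+1/20}$.

On these cells $M\ge\max|Z|-2\tau$. Apply the restricted form of (7), with $\phi=1$ and $\omega=2\tau$, at scale $\delta$ and at all finer scales. By Markov's inequality, all later subdivisions together change the mass by at most $\delta^{d/2+1/10}$, except with probability $L^C\delta^{1/40}$. By (F2) this mass stays in the closed set $U$. Hence almost surely $\Lambda(U)>0$ for all small $\delta$, and these cubes shrink to $\theta^*$. ∎

### 6.3 Approximation by Random Walks

For the rest of the paper let $\ell=\log n$, and take
$$\delta\ \text{dyadic with } L\sim(\log\log n)^2,\qquad \eta=\frac1{200d},\qquad\kappa=\delta^{1/5}.$$
Then $\ell^C\delta^c\to0$, $L^C/\ell\to0$ and $\delta=n^{-o(1)}$. An event is *overwhelming* if it has probability $1-O(n^{-K})$ for every $K$.

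We use two classical results about a random walk $S_k$ whose steps are symmetric and continuous, with variance $\sigma^2$ and an exponential moment.

- It can be coupled with a Gaussian walk $\tilde S_k$ of the same variance so that $P(\max_{k\le n}|S_k-\tilde S_k|>C\log n+y)\le Ce^{-cy}$ (Komlós, Major and Tusnády, 1976).
- For $T=\min\{k\ge1:S_k>0\}$, the theorems of Sparre Andersen and Spitzer (Feller, 1971, XII.7 and XVIII.5) give
$$P(T>m)=\binom{2m}m4^{-m}=\frac{1+O(1/m)}{\sqrt{\pi m}},\qquad ES_T=\frac\sigma{\sqrt2}. \tag{8}$$

The height $S_T$ has exponential tails, because by duality the expected time spent in a unit interval before $T$ is bounded.

Below, $\sum_R$ denotes a sum over the observations with $\mathbf X\in R$. With overwhelming probability,
$$\Big|\sum_Rf-nE[f;\mathbf X\in R]\Big|\le\ell^C(1+n|R|)^{1/2} \tag{9}$$
for all boxes $R$ and all monomials $f$ of degree at most two in $(\mathbf X,\epsilon)$. To see this, truncate $|\epsilon|$ at $\ell^2$ and apply Bernstein's inequality to the boxes with vertices in $n^{-1}\mathbb Z^d$. Other boxes follow because each slab of width $1/n$ holds $O(\ell^2)$ observations. By (9), windows with the same observations are within $\ell^C/n$ of each other.

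Put $\xi(R)=n^{-1/2}\sum_R(1,\mathbf X)\epsilon$. The least squares formulas give $t_n(\theta)=w_n(\theta)\cdot\xi(B)$, where $w_n(\theta)$ is a fixed function of $1/n$ and of the sums $n^{-1}\sum_Bf$. When $1/n$ is replaced by zero and the sums by their means, this function equals the coefficient vector $w(\theta)$ of $\psi_\theta$. It is smooth near that point, uniformly on $\Theta$. With $\chi=(\|\theta'-\theta\|+1/n)^{1/2}$, (9) therefore gives
$$\|w_n-w\|\le\ell^Cn^{-1/2},\quad\|w_n(\theta')-w_n(\theta)\|\le\ell^C\chi^2,\quad\|\xi\|\le\ell^C,\quad\|\xi(B')-\xi(B)\|\le\ell^C\chi. \tag{10}$$
In particular $|t_n(\theta')-t_n(\theta)|\le\ell^C\chi$.

**Lemma 2.** The samples can be coupled with $W$ so that, with overwhelming probability,
$$\sup_R\Big\|\xi(R)-\int_R(1,x)\,dW\Big\|+\sup_\Theta|t_n-Z|\le n^{-c}.$$

*Proof.* Divide $[0,1]^d$ into about $n^{1/4}$ equal cubes $J$, holding $n_J$ observations each. Given the design, the first classical result lets us arrange that $\sum_J\epsilon=(n_J/|J|)^{1/2}W(J)+O(\ell^2)$. By (9), $n^{-1/2}\sum_J\epsilon=W(J)+O(\ell^Cn^{-1/2})$.

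Any box differs from a union of these cubes by boundedly many boxes of volume $O(n^{-1/(4d)})$. On those, both processes are $O(\ell^Cn^{-1/(8d)})$. This handles the first component of $\xi$. For the others write $x_j=\int_0^1\mathbf 1\{x_j\ge y\}\,dy$. The bound for $t_n$ follows from (10). ∎

Our walks will have steps distributed as $\sqrt3\,\epsilon$ or as $\sqrt3\,V\epsilon$, with $V$ uniform on $[-1,1]$ and independent of $\epsilon$. For such a walk define $T^-\le T\le T^+$ by
$$T^-=\min\{k\ge1:S_k\ge-\kappa\sqrt k\},\qquad T^+=\min\{k\ge1:S_k>\kappa\sqrt k\}.$$

**Lemma 3.** For $0\le m\le n$ and $A\ge1$,

(a) $P(S_k\le A+\kappa\sqrt k\text{ for all }k\le m)\le\ell^CA(1+m)^{-1/2}$;

(b) $P(T^-\le m<T^+)\le\ell^C\delta^{1/50}(1+m)^{-1/2}$.

In particular, by (8), $P(T^+>m)\le C(1+m)^{-1/2}$.

*Proof.* Let $P_m(A,\alpha)=P(\tilde S_k\le A+\alpha\sqrt k\text{ for all }k\le m)$, where $|\alpha|\le\ell^{-2}$. Subtracting $\alpha\sqrt k$ shifts the steps by a vector of squared length $O(\alpha^2\ell)$. The log likelihood ratio of this shift is $O(|\alpha|\ell^2)$ with overwhelming probability. Hence
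$$P_m(A,\alpha)=P_m(A,0)\big(1+O(|\alpha|\ell^2)\big)+O(n^{-K}).$$
For $A\ge\ell^2$, interpolation by a Brownian motion and the reflection principle give $P_m(A,0)\le CA(1+m)^{-1/2}$. With overwhelming probability $|S_k-\tilde S_k|\le\ell^2$ for all $k\le n$, so (a) follows.

For (b) put $k_0=\lceil\kappa^{-1/5}\rceil$ and $\alpha=3\ell^2\kappa^{1/10}$. If $k_0<T^-\le m<T^+$, then up to time $m$ the Gaussian walk stays below $\ell^2+\alpha\sqrt k$ but not below $\ell^2-\alpha\sqrt k$. This has probability
$$P_m(\ell^2,\alpha)-P_m(\ell^2,-\alpha)\le\ell^C\kappa^{1/10}(1+m)^{-1/2}.$$

If instead $T^-\le k_0$, then $|S_k|\le\kappa\sqrt{k_0}$ for some $1\le k\le k_0$. A step falls in a given interval of length $y$ with probability at most $C\sqrt y$, so this has probability at most $Ck_0^{5/4}\kappa^{1/2}$. With overwhelming probability $|S_{k_0}|\le\ell^2\sqrt{k_0}$. Restarting at $k_0$ and using (a) gives a further factor $\ell^Ck_0^{1/2}(1+m)^{-1/2}$, a bound that is trivial when $m\le2k_0$. Finally, $k_0^{7/4}\kappa^{1/2}\le\kappa^{1/10}=\delta^{1/50}$. ∎

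Now let $Q=\prod_iQ_i\subset\Theta_D$ be a tile or a cube $\theta+[-\rho,\rho]^{2d}$ around a net point. Let $B^-$ and $B^+$ be its smallest and largest windows. Let $F_i$ be the set of points of $B^+$ that lie beyond face $i$ of $B^-$ and beyond no other face. The rest of $B^+\setminus B^-$ is the *edge set*, of volume $O(\rho^2)$.

Order the $n_i$ observations in $F_i$ outward. Let $S_i(k)$ be the sum of $\sqrt3\,V\epsilon$ over the first $k$ of them. Here $V$ is $(2X_1-a_1-b_1)/(b_1-a_1)$, computed for $B^-$ and truncated to $[-1,1]$. For faces normal to axis $j$ the steps have variance $\sigma_j^2$, where $\sigma_1^2=3$ and $\sigma_j^2=1$ for $j\ge2$. Extend each $S_i$ to all of $\mathbb Z$ with further independent steps.

Let $\mathcal G_Q$ record which observations lie in each $F_i$, their distances from the face, and all other observations in full. Given $\mathcal G_Q$, the $S_i$ are independent walks of the type in Lemma 3.

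The *index* $\mathbf k=(k_i)$ of a window in $Q$ lists how many observations of each $F_i$ it contains. The values of $\theta_i$ with a given $k_i$ form an interval $J_i(k_i)$. Let $\nu_j$ be $n$ times the area of a face of $B^-$ normal to axis $j$. By (9), on that axis,
$$m\ge1\text{ consecutive intervals }J_i(k)\text{ have total length }m/\nu_j+O(\ell^C\sqrt m/n). \tag{11}$$
So at most $\ell^C$ sets of observations share an index.

Call $k_i$ *clean* if $J_i(k_i)$ is farther than $\rho^{-1/2}/n$ from both ends of $Q_i$ and from the corresponding coordinate of every edge observation. Call $\mathbf k$ clean if all $k_i$ are clean. In that case the windows in $\prod_iJ_i(k_i)$ have the same observations, and no other window has them. There are $O(n\rho^2)$ edge observations, each spoils $O(\rho^{-1/2})$ values, and $n_i\ge cn\delta$. So at most a fraction $\delta^{1/4}$ of the values of $k_i$ are unclean.

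**Lemma 4.** On the event (9), for $\theta,\theta'\in Q$ with indices $\mathbf k,\mathbf k'$,
$$\Big|\sqrt{n|B^-|}\,\big(t_n(\theta')-t_n(\theta)\big)-\sum_i\big(S_i(k_i')-S_i(k_i)\big)\Big|\le\kappa\|\mathbf k'-\mathbf k\|^{1/2}+\ell^C\mathbf 1\{\mathbf k\text{ unclean}\}.$$

*Proof.* By (10),
$$t_n(\theta')-t_n(\theta)=w(B^-)\cdot(\xi(B')-\xi(B))+O(\ell^C\sqrt\rho\,\chi).$$
The observations in the $F_i$ give the walk increments. The error from truncating $V$ is $O(\ell^C\rho\chi)$, as is seen by integrating (9) over the first coordinate.

The edge part of $B\triangle B'$ consists of boundedly many boxes of volume $O(\rho\chi^2)$. It contributes $O(\ell^C(\sqrt\rho\,\chi+n^{-1/2}))$, and nothing if it holds no observation. If $\mathbf k$ is clean and it does hold one, then $n\chi^2\ge\rho^{-1/2}$, so $n^{-1/2}\le\rho^{1/4}\chi$.

Finally, $n\chi^2\le\ell^C(1+\|\mathbf k'-\mathbf k\|)$ by (11), and $\ell^C\rho^{1/4}=o(\kappa)$. If $\mathbf k'=\mathbf k$ is clean, the left side is zero. ∎

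### 6.4 Reduction to Ladder Points

Let $\Omega^n$ be the intersection of $\Omega_\delta$ with the events in (9) and Lemma 2. Its complement has probability $O(\delta^K)$ for every $K$. We work on $\Omega^n$, and expected numbers are restricted to it. We describe windows with $t_n\ge0$. For the other sign, change the signs of the walks.

Fix $q<q'<1$. Consider vectors $\gamma$ with each $\gamma_j\in\{0\}\cup[n^{-q'},1]$, and put
$$\Pi(\gamma)=\prod_j(\gamma_j+1/n)^{-1/2}.$$
A set of observations is a *$\gamma$-record* for $D$ if the following holds for each of the $4d$ directions: some window in $\Theta_D$ with exactly these observations maximizes $|t_n|$ on its ray in that direction. Here the $j$th free ray is cut at length $\gamma_j$.

From an index $\mathbf k$ of $Q$, each ray carries a walk $m\mapsto S_i(k_i\pm m)-S_i(k_i)$. These $4d$ walks are independent given $\mathcal G_Q$. Write $T_j,T_j^\pm$ for the passage times of the $j$th free walk. We distinguish three kinds of index.

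- $\mathbf k$ is a *$\gamma$-candidate* if each bound walk stays at or below $\kappa\sqrt m$ within $Q$, and the $j$th free walk does so within $Q$ for its first $c_0n\gamma_j$ steps. For unclean $\mathbf k$ the boundary is raised by $\ell^{C_0}$.
- $\mathbf k$ is a *ladder index* if each bound walk stays strictly negative within $Q$.
- $\mathbf k$ is *firm* if it is clean, each bound walk stays strictly below $-\kappa\sqrt m$ within $Q$, and no interval $[T_j^-,T_j^+)$ meets
$$\mathcal M=\{\lfloor(1+1/\ell)^p\rfloor\le n:p=0,1,\dots\}.$$

Firm indices are ladder indices. Take $c_0$ small and $C_0$ large. If a $\gamma$-record for $D$ has a window in $Q\subset\Theta_D$, then its index is a $\gamma$-candidate, by Lemma 4 and (11). In the unclean case, (10) transfers the ray conditions from one window of the record to another, with error $\ell^C/\sqrt n$.

**Lemma 5.** In (b) and (c) suppose $\max_j\gamma_j\le\delta$.

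(a) The expected number of $\gamma$-records is at most $L^C\Pi(\gamma)$.

(b) The expected number of $\gamma$-records with a window in a tile that has a bad vertex is at most $\delta^c\Pi(\gamma)$.

(c) The expected number of $\gamma$-candidates that are not firm, summed over the cubes of all good net points, is at most $\delta^c\Pi(\gamma)$.

*Proof.* Condition on $\mathcal G_Q$. The bound (11) and the bound on the unclean fraction are $\mathcal G_Q$-measurable, so we may assume them. By Lemma 3, a clean index is a $\gamma$-candidate with probability at most $C\prod(1+m)^{-1/2}$. The product is over the rays, and $m$ is the number of steps required on each.

The sum over indices factors over the faces. A face $a_j$ gives
$$\sum_k\big[(1+k)(1+n_i-k)\big]^{-1/2}\le C,$$
and a face $b_j$ gives at most $C+C[n_i/(1+n\gamma_j)]^{1/2}$.

Unclean indices cost an extra factor $\ell^C$, from Lemma 3(a) and from the number of observation sets per index. But restricting one $k_i$ to a fraction $\delta^{1/4}$ of its values multiplies the bound for that face by $C\delta^{1/8}$. So their total is at most $\ell^C\delta^{1/8}$ times the clean bound.

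For a tile, the conditional expected number of observation sets whose index is a $\gamma$-candidate is therefore at most
$$C\,\Pi(\gamma)\prod_j(\delta+\gamma_j)^{1/2}. \tag{12}$$

To combine this with Lemma 1, put $f_Q(B)=w(B)\cdot\xi(B\setminus\bigcup_iF_i)$. This function is $\mathcal G_Q$-measurable. By (2) and Lemma 2, $\sup|f_Q-Z|$ is $O(\tau)$ for a tile and $O(L\sqrt\rho)$ for a cube.

If a tile contains a window of a $\gamma$-record, its vertices are $\gamma$-stable for $(Z,C\tau)$, and hence for $(f_Q,C'\tau)$. The last event is in $\mathcal G_Q$. On $\Omega^n$ it implies $\gamma$-stability for $(Z,C''\tau)$. So Lemma 1(a) bounds the sum of its probabilities over all tiles, and multiplying by (12) proves (a). The same argument with Lemma 1(b) proves (b).

For (c), a clean candidate that is not firm has $T^-\le m<T^+$ on some ray. Here $m$ is the length of a bound ray or, on a free ray, one of the $O(\ell^2)$ elements of $\mathcal M$. On a free ray, $m$ can be raised to the required number of steps if it is smaller. So Lemma 3(b) gains a factor $\ell^C\delta^{1/50}$.

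Including the unclean indices, the conditional expectation for one cube is at most $\ell^C\delta^{1/50}\rho^{d/2}\Pi(\gamma)$. Apply the argument with $f_Q$ and Lemma 1(a), with $\gamma=0$ and $A=CL\sqrt\rho$. The total is at most
$$\ell^C\delta^{1/50}(\rho/\delta)^{5d/2}\,\Pi(\gamma)=\ell^C\delta^{1/50-1/80}\,\Pi(\gamma).\qquad∎$$

The *position* of an index is the point $p$ whose $j$th coordinate is the upper end of $J_i(k_i)$ for the face $b_j$. Its *gaps* are $g_j=T_j/\nu_j$. For each orientation and each good cell, take the ladder indices of its cube that have position in the cell and all gaps at most $\delta^2$. Let $\mathcal K$ be the collection of all these.

We treat two cases together: $v=0$ with rate $R_n=n^{d/2}$, and $v=n^{-q}$ with rate $R_n=v^{-1/2}\ell^{d-1}$.

**Lemma 6.**

(a) The firm members of $\mathcal K$ are indices of distinct features. If either $\prod_jg_j$ or the volume of the region is at least $n^{-q}/2$, their ratio is $1+o(1)$, uniformly.

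(b) All but $o_P(R_n)$ members of $\mathcal K$ with $\prod_jg_j\ge v/2$ are firm.

(c) All but $o_P(R_n)$ features with regions of volume at least $v$ come from firm members of $\mathcal K$.

*Proof.* (a) Let $\mathbf k$ be firm, with position $p$ in the good cell. Let $p_j^\pm$ be the upper end of $J_i(k_i-T_j^\pm)$ for the face $b_j$, or $-\infty$ if $T_j^\pm>k_i$.

Suppose $\max(p_j^-,p_j-\delta)\le y_j<p_j$ for all $j$. Some window with index $\mathbf k$ contains $y$. Any window of $U$ that contains $y$ and has another index has a strictly smaller $t_n$, by firmness and Lemma 4. By (F2), $\mathbf k$ is the index of a feature whose region contains $y$.

Conversely, a point with $y_j<p_j^+$ is not in the region, because moving the face $b_j$ inward by $T_j^+$ steps improves its window. Hence
$$\prod_j\big[\max(p_j^-,p_j-\delta),\,p_j\big)\ \subset\ \mathcal S'\ \subset\ \prod_j[p_j^+,p_j]. \tag{13}$$

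Firmness gives $T_j^+\le(1+1/\ell)T_j^-$ whenever $T_j^-\le n/2$. For members of $\mathcal K$, (11) now shows that both boxes in (13) have sides $(1+o(1))g_j+O(\ell^C/n)$. This gives the volume. The region lies next to one corner, so the feature determines the orientation. It also determines $p$, the coordinatewise supremum of the corners of its windows, and hence the cell and the index.

(b) For $v>0$ let $\mathcal H$ be the set of vectors of nonpositive powers of two with $\prod_j\gamma_j\ge cv$, where $c$ is small. For $v=0$ let $\mathcal H$ consist of $0$ and the vectors $\frac12\delta^3e_j$. Summing geometric series gives, in both cases,
$$\sum_{\gamma\in\mathcal H}\Pi(\gamma)\le CR_n,\qquad\sum_{\gamma\in\mathcal H,\ \max_j\gamma_j\ge\delta^3/2}\Pi(\gamma)\le CR_nL/\ell. \tag{14}$$
Each member considered in (b) is a $\gamma$-candidate for some $\gamma\in\mathcal H$ with $\max_j\gamma_j\le\delta$. Apply Lemma 5(c).

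(c) Each point $y$ of a region lies in a window of the feature that contains some core $D$. Choose the orientation so that, after reflection, $y$ is coordinatewise at or above the center of $D$. Then all windows on the bound rays contain $y$. This covers the region by boundedly many parts, one for each core and orientation. Take a nonempty part of largest volume.

Let $h_j$ be the supremum of $b_j-y_j$ over the points $y$ of this part and the windows of the feature in $\Theta_D$ that contain them. Then
$$|\mathcal S'|\le C\prod_j(h_j+\ell^C/n), \tag{15}$$
and the feature is a $\gamma$-record whenever each $\gamma_j$ is zero or less than $h_j$.

For $v>0$ choose $\gamma\in\mathcal H$ with $h_j/2\le\gamma_j<h_j$. For $v=0$ choose $\gamma=\frac12\delta^3e_j$ if some $h_j\ge\delta^3$, and $\gamma=0$ otherwise. By Lemma 5(a) and (14), the features with $\max_jh_j\ge\delta^3$ number $O_P(R_nL^C/\ell)=o_P(R_n)$.

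For each remaining feature, take a point $y$ of the chosen part and a window $\theta'\in\Theta_D$ of the feature containing it. By (F1), the vertices of its tile are marked. By Lemma 5(b) and (14), after discarding $o_P(R_n)$ features, they are good.

Let $p$ be the coordinatewise supremum of the corners of the feature's windows. The cell containing $p$ is then good. By (F2) its cube $U$ contains $\theta'$. Also $U\subset\Theta_D$, because case 1 fails at the vertices of the tile. So the index of $\theta'$ in $U$ is a $\gamma$-candidate.

An index is shared by at most $\ell^C$ features. By Lemma 5(c), after discarding another $o_P(R_n)$ features, the index is firm. Its position is then $p$. The inner box in (13) has sides at most $h_j<\delta^3$, so $g_j\le\delta^2$ and the index is in $\mathcal K$. ∎

### 6.5 Proof of Theorem 2

Fix a good cell and put $\Delta_j=(M(x)-M(x+\delta e_j))_+\le\tau$. The ladder indices of its cube form a Cartesian product. On a face $a_j$, $k_i$ is the unique maximizer of $S_i$ on $\{0,\dots,n_i\}$. On a face $b_j$, $k_i$ is any record time of $S_i$ read inward from the outer end. Let $N_j$ be the number of these record times with position in $(x_j,x_j+\delta]$.

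Let $\bar S_j(y)$ be the maximum of this walk over the indices with position above $y$. By (F2) and Lemmas 2 and 4, on the closed cell,
$$M(y)=\text{constant}+(n|B^-|)^{-1/2}\sum_j\bar S_j(y_j)+O(\delta^{2/3}),$$
since $\kappa\sqrt\rho\le\delta^{2/3}$. The difference $\bar S_j(x_j)-\bar S_j(x_j+\delta)$ is a sum of $N_j$ consecutive ladder heights.

Ladder heights are i.i.d. with exponential tails and, by (8), mean $\sigma_j/\sqrt2$. By Bernstein's inequality, with overwhelming probability, every block of $N$ consecutive heights among the first $n$ has sum $N\sigma_j/\sqrt2+O(\ell^C\sqrt N)$. This holds simultaneously for all cubes and both signs. Therefore
$$N_j=\frac{\sqrt{2n|B^-|}}{\sigma_j}\,\big(\Delta_j+O(\delta^{2/3})\big). \tag{16}$$

The times $T_j$ attached to these records are consecutive terms of the i.i.d. sequence of times between records. Apply Bernstein's inequality again, uniformly over blocks and over $m\le n$. The number of these times that exceed $m$ is
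$$N_jP(T>m)+O\big(\ell^C(1+N_jP(T>m))^{1/2}\big).$$
With (8) and (16) this gives, uniformly for $n^{-q'}\le y\le\delta^2$,
$$\#\{g_j>y\}=\big(c_j\Delta_j+O(\delta^{2/3})\big)\,y^{-1/2},\qquad c_j=\frac1{\sigma_j}\sqrt{\frac{2(b_j-a_j)}\pi}, \tag{17}$$
where $b_j-a_j$ is the side of $B^-$.

In particular, removing the records with $g_j>\delta^2$ does not affect (16). Since $B(x)\in U$, the number of members of $\mathcal K$ in the cell is
$$3^{-1/2}\big(2n|B(x)|\big)^{d/2}\big(\lambda_\delta(x)+O(L^C\delta^{d/2+1/6})\big).$$
There are $O_P(L^C\delta^{-d/2})$ good cells, so the errors add up to $o_P(n^{d/2})$. As in Section 6.2, the other cells have total mass $O_P(L^C\delta^{\eta/2})$ under $\Lambda_\delta$.

By Lemma 6 with $v=0$, features and members of $\mathcal K$ correspond one to one, apart from $o_P(n^{d/2})$ of each. Under this correspondence $B_k$ and $B(x)$ lie in the same cube. Summing over cells and orientations, and applying Theorem 1, completes the proof. ∎

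### 6.6 Proof of Theorem 3

(a) Let $v'$ be a constant multiple of $v$. In a good cell, let $G_j$ be the counting measure of the gaps $g_j$ that lie in $[v',\delta^2]$. The number of members of $\mathcal K$ in the cell with $\prod_jg_j\ge v'$ is the measure of $\{\prod_jy_j\ge v'\}$ under $G_1\otimes\dots\otimes G_d$.

Let $\bar G_j$ have density $\frac12c_j\Delta_jy^{-3/2}$ on $[v',\delta^2]$. By (17), the tails of $G_j$ and $\bar G_j$ at $y$ differ by $O(\delta^{2/3}y^{-1/2})$. Both measures integrate $\sqrt y$ to $O(\tau\ell)$. Replacing the factors one at a time therefore changes the count by
$$O\big(\delta^{2/3}(\tau\ell)^{d-1}v^{-1/2}\big).$$
These errors add up to $o_P(R_n)$ over the good cells.

Substitute $y_j=\delta^2e^{-z_j}$ and put $\Xi=\log(\delta^{2d}/v')$, so that $\Xi\sim\log(1/v)$. The measure of the set under $\bar G_1\otimes\dots\otimes\bar G_d$ is
$$\Big(\prod_j\frac{c_j\Delta_j}{2\delta}\Big)\int_0^\Xi e^{z/2}\frac{z^{d-1}}{(d-1)!}\,dz=(1+o(1))\,\frac{2^{1-d}\log^{d-1}(1/v)}{(d-1)!\,\sqrt{v'}}\,\lambda_\delta(x)\prod_jc_j.$$
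Here $\prod_jc_j=(2/\pi)^{d/2}(|B^-|/3)^{1/2}$. Sum over cells and orientations and apply Theorem 1.

By Lemma 6, up to $o_P(R_n)$, the number $r_n(v)$ lies between the counts for $v'=(1+\zeta)v$ and $v'=(1-\zeta)v$. Letting $\zeta\to0$ proves (a).

(b) For any feature define $h_j$ as in (15). If $h_j>2n^{-q'}$, let $\gamma_j$ be the power of two in $[h_j/2,h_j)$. Otherwise let $\gamma_j=0$. The feature is a $\gamma$-record, and (15) gives $|\mathcal S'|\le Cn^{d(1-q')}\Pi(\gamma)^{-2}$. If also $|\mathcal S'|<v$, then
$$|\mathcal S'|\le Cv^{1/2}n^{d(1-q')/2}/\Pi(\gamma).$$
There are $O(\ell^d)$ such vectors $\gamma$. By Lemma 5(a), the total volume of these regions is $O_P(\ell^Cv^{1/2}n^{d(1-q')/2})$. Take $q'$ close to one. ∎

### 6.7 Proof of Corollary 1

Finite Fisher information gives local asymptotic normality, so the alternative and model (1) are mutually contiguous (van der Vaart, 1998, Chapters 6 and 7). By the Cameron–Martin theorem, $dW$ and $dW+\mu\,dx$ have equivalent laws. These facts transfer Theorem 3(b) and Theorem 1, respectively.

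Each limit in Theorems 2 and 3(a) is a measurable function of $W$. It can be approximated in probability by continuous functions of finitely many values $W(R)$, with $R$ a box.

Put $\tilde Y=(Y-\beta_0-\sum_{j\ge2}\beta_jX_j)/\sigma$. By Lemma 2, under (1) the normalized count is approximated by the same functions of the sums $n^{-1/2}\sum_R\tilde Y$. By contiguity and equivalence, both approximations persist under the alternative. There the sums converge jointly in law to $W(R)+\int_R\mu\,dx$, by the central limit theorem. ∎

### 6.8 Proof of Corollary 2

By contiguity it suffices to treat model (1). The supremum norm of a continuous centered Gaussian process on a compact set has no atom in $(0,\infty)$ (Tsirelson, 1975). So almost surely $\max|Z|\ne c$. The probability that $\max|Z|<c$ and $r_n^*>0$ tends to zero, by Lemma 2.

Theorem 2 says that a sequence of random measures on the compact set $\Theta$ converges weakly in probability. It may therefore be applied to a random continuous $\phi$. On the event $\max|Z|>c$, take $0\le\phi\le1$ with compact support in $\{|Z|>c\}$ and positive at a maximizer of $|Z|$. By Theorem 1, the limit in Theorem 2 is positive. Outside an event whose probability tends to zero, $r_n^*\ge\sum_k\phi(B_k)$. ∎
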